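\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\hat V}

\begin{document}
\title{Optimal stopping and singular control away from boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine where the derivative of the value of a one-sided singular control problem equals the value of the associated stopping problem, without convexity or monotonicity of the reward. For a linear diffusion satisfying a standard hitting time identity, this connection is known to hold between the boundary and the last maximum point of a fundamental ratio. We show that, if the values are finite, it fails at every other continuation point. We also find the exact set for additive dynamics with jumps, a multidimensional factor and an independent Brownian component, for continuous rewards under an exponential growth condition. In that setting, equality at one continuation point forces equality at all points below it. If the state is a L\'evy process of this kind with unbounded upward jumps, the connection holds either everywhere or at no continuation point.
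\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a linear diffusion on $\R_+=(0,\infty)$ with drift $\mu$ and volatility $\sigma$, and let $X^Z$ be the same diffusion pushed downwards by a non-decreasing process $Z$. This paper compares the singular control problem
\begin{equation}\label{eq W}
W(x)=\sup_Z\E_x\left\{\int_0^\infty e^{-rt}g(X^Z_t)\circ dZ_t\right\}
\end{equation}
with its associated optimal stopping problem
\begin{equation}\label{eq V}
\V(x)=\sup_\tau\E_x\left\{e^{-\int_0^\tau(r-\mu'(\hat X_t))dt}g(\hat X_\tau)\right\},
\end{equation}
where $r>0$ and $\hat X$ has drift $\mu+\sigma\sigma'$ and volatility $\sigma$. We write $S=\{\V=g\}$ and $C=\{\V>g\}$ for the stopping and continuation regions of \eqref{eq V}. We say that \emph{the connection holds at $x$} if the left derivative of $W$ at $x$ exists and equals $\V(x)$.

\subsection{Core of the study}
Let $\psi$ be the increasing fundamental solution of $X$ and let $z^*$ be the greatest maximum point of $g/\psi'$. Matom\"aki \cite{Mat} proved that the connection holds on $(0,z^*]$, and showed by an example that it need not hold on all of $\R_+$. We ask where else it can hold.

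Under Assumption \ref{ass 1}, it holds only in the trivial way. Theorem \ref{thm 1} shows that the set where the connection holds is exactly
\[
(0,z^*]\cup S .
\]
At each continuation point above $z^*$ the marginal value of control is strictly smaller than $\V$, whatever the upper semicontinuous reward $g$.

This rigidity is not special to linear diffusions. In Section \ref{sec factor} the state is a pair $(x,y)$, where $y\in\R^d$ is an uncontrolled factor, and both coordinates may jump. We assume that the coefficients do not depend on $x$, that the controlled coordinate has a Brownian component of its own, and that $g$ is continuous and satisfies a growth condition. Theorem \ref{thm 2} shows that the connection then holds exactly on $\Gamma\cup S$. The set $\Gamma$ is described by the stopping problem alone, and it contains the whole half-line below each of its points. In particular, at a continuation point,
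\begin{equation}\label{eq rigid}
\text{the connection holds at }(x,y)\iff W(x,y)=\int_{-\infty}^x\V(z,y)dz .
\end{equation}
So an identity for one derivative at one point determines $W$ all the way down to the boundary. Without the Brownian component this is false (Example \ref{ex noise}).

It also follows that the local connection of \cite{Mat} can be destroyed by jumps. For a L\'evy process in our class with unbounded upward jumps, the connection holds either everywhere or nowhere in $C$ (Corollary \ref{cor levy}).

\subsection{Mathematical background}

\subsubsection*{Sufficient conditions}
The connection goes back to \cite{BC}. It was proved for convex monotone follower problems in \cite{KS}, and extended to more general diffusions in \cite{BoK,Alv,BR,AM} and to L\'evy processes in \cite{Sex}. These works impose shape conditions that give the identity on the whole state space. We borrow from \cite{BK,GT} the device of regarding a control as an ordered family of stopping times, one for each unit of the stock. It is known from there that the connection holds when the individually optimal stopping times are correctly ordered. The sufficiency part of Theorem \ref{thm 2} is a local form of this principle. The main new part is necessity, point by point.

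\subsubsection*{Failure of the connection}
The work closest to ours is \cite{Mat}, which adapts the method of \cite{BL} to singular control. Failures of the connection were found by explicit solution in the degenerate two-dimensional problems of \cite{DFM1,DFM2}. A one-dimensional problem with two reflecting barriers and a repelling boundary is studied in \cite{Jon}. For $g\equiv1$, Saarinen \cite{Saa} has recently characterised when a single barrier is optimal for all initial states. That is a different question from ours: his condition allows $\mu'>r$ at points above the barrier, and at such points $W'=1<\V$. We know of no earlier description of the set where the connection holds for a general reward.

\subsubsection*{Methods}
For linear diffusions we perturb the supersolution used in \cite{Mat}. With factors and jumps we use the classical coupling in which two copies of a process move independently until they meet (see \cite{Lin}), applied to the Brownian component only. The resulting estimate plays the role of Hopf's boundary lemma.

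The paper is organised as follows. Section \ref{sec def} contains the definitions for linear diffusions and Section \ref{sec lin} the results for them. Section \ref{sec factor} treats factors and jumps and can be read independently. Section \ref{sec ex} gives examples.

\section{Problems and definitions}\label{sec def}
Let $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$ on $\R_+$, where $B$ is a Brownian motion, $\mu,\sigma\in C^1$ and $\sigma>0$. Any other open interval could serve as the state space. Each boundary is natural, entrance, exit or killing. A process that reaches a boundary is terminated and earns nothing more. The reward $g:\R_+\to\R$ is upper semicontinuous and positive somewhere.

A control is a non-decreasing, right-continuous, adapted process $Z$ with $Z_{0-}=0$, together with a weak solution of $dX^Z_t=\mu(X^Z_t)dt+\sigma(X^Z_t)dB_t-dZ_t$ which stays in $\R_+$ before termination. With $Z^c$ the continuous part of $Z$,
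\[
\int_0^\infty e^{-rt}g(X^Z_t)\circ dZ_t=\int_0^\infty e^{-rt}g(X^Z_t)dZ^c_t+\sum_{t\ge0}e^{-rt}\int_{X^Z_t}^{X^Z_{t-}}g(u)du .
\]
We admit the controls for which the same integral of $g^-$ has finite mean.

Let $\mathcal A$ be the generator of $X$, and let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $(\mathcal A-r)u=0$.

\begin{assumption}\label{ass 1}
The values $W$ and $\V$ are finite, and the hitting times $\tau_b$ of $\hat X$ satisfy
\begin{equation}\label{eq lap}
\E_x\left\{e^{-\int_0^{\tau_b}(r-\mu'(\hat X_t))dt};\tau_b<\infty\right\}=
\begin{cases}\psi'(x)/\psi'(b),&x\le b,\\ \varphi'(x)/\varphi'(b),&x>b.\end{cases}
\end{equation}
\end{assumption}

The identity \eqref{eq lap} is also assumed in Proposition 6.2 of \cite{Mat}, and sufficient conditions for it are given in that paper. Put
\[
\rho(x)=\sup_{z\ge x}\frac{g^+(z)}{\psi'(z)},\qquad \rho(0)=\sup_{x>0}\rho(x),\qquad z^*=\sup\{x>0\mid\rho(x)=\rho(0)\},
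\]
with $\sup\emptyset=0$. The function $\rho$ is non-increasing, and it is left-continuous because $g$ is upper semicontinuous. We have
\begin{equation}\label{eq Vb}
\V>0,\qquad \rho\psi'\le\V\le\rho(0)\psi' .
\end{equation}
The lower bounds follow from \eqref{eq lap}, and they show that $\rho$ is finite on $\R_+$. The upper bound holds because $e^{-\int_0^t(r-\mu'(\hat X_s))ds}\psi'(\hat X_t)$ is a positive local martingale up to termination.

We shall use two facts about reflection. Reflecting at $b\ge x$ for ever earns $g(b)\psi(x)/\psi'(b)$; see Section 5 of \cite{Mat}. Next, let
\[
k_b=\psi'(b)\varphi-\varphi'(b)\psi .
\]
This is a positive solution of $(\mathcal A-r)u=0$ with $k_b'(b)=0$. Its derivative divided by the scale density is strictly increasing, so $k_b'<0$ on $(0,b)$. For $y<x\le b$, It\^o's formula applied to $\psi$ and $k_b$ shows that reflecting at $b$ until $y$ is reached earns
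\begin{equation}\label{eq band}
\frac{g(b)}{\psi'(b)}\big(\psi(x)-\lambda\psi(y)\big),\qquad \lambda=\frac{k_b(x)}{k_b(y)}\ge\frac{\varphi(x)}{\varphi(y)} ,
\end{equation}
and that $\lambda$ is the expected discount factor at the time $y$ is reached. The inequality holds since $k_b/\varphi$ increases. Finally, we write
\[
\partial W(x)=\limsup_{h\downarrow0}\frac{W(x)-W(x-h)}h .
\]

\section{Linear diffusions away from boundaries}\label{sec lin}

\subsection{Main results}
We start with a comparison lemma.

\begin{lemma}\label{lem comp}
Let $u\ge0$ and let $f\ge0$ have a locally absolutely continuous derivative on $[u,\infty)\cap\R_+$, with $f'\ge g^+$ everywhere and $(\mathcal A-r)f\le0$ a.e. If $u>0$, assume also that $f(u)\ge W(u)$. Then $W\le f$ on $(u,\infty)$.
\end{lemma}

\begin{proof}
Take $x>u$ and a control $Z$, and let $T=\inf\{t\mid X^Z_t\le u\}$, with $T=\infty$ if this does not happen before termination. Let $\bar Z$ be $Z$ stopped at $T$, with its last jump shortened so that the state ends at $u$. The It\^o--Meyer formula \cite[Section IV.7]{Pro}, localisation and Fatou's lemma give
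\[
f(x)\ge\E_x\left\{\int_0^\infty e^{-rt}f'(X^{\bar Z}_t)\circ d\bar Z_t+e^{-rT}f(u)1_{\{T<\infty\}}\right\},
\]
where the last term is absent if $u=0$. Given the past at $T$, the rest of $Z$ is a control started from $u$, so it earns at most $e^{-rT}W(u)$. Hence $Z$ earns at most $f(x)$.
\end{proof}

Above $z^*$ the controller does strictly better than with any higher barrier, because she can fall back on a lower one.

\begin{lemma}\label{lem surplus}
Let Assumption \ref{ass 1} hold and put $c=W-\rho\psi$. Then $c\ge0$, and $\liminf_{u\uparrow x}c(u)>0$ for every $x>z^*$.
\end{lemma}

\begin{proof}
Reflecting at some $b\ge u$, or never acting, shows that $c(u)\ge0$.

Let $x>z^*$. There is $y$ with $\alpha:=g(y)/\psi'(y)>\rho(x)$, and necessarily $y<x$. By left-continuity there is $\varepsilon>0$ with $\rho(u)\le\alpha-\varepsilon$ for all $u\in(y,x)$ close to $x$. Starting from such a $u$, reflect at $b\ge u$ until $y$ is reached, and at $y$ afterwards. By \eqref{eq band} this earns
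\[
\frac{g(b)}{\psi'(b)}\psi(u)+\left(\alpha-\frac{g(b)}{\psi'(b)}\right)\lambda\psi(y)\ge\frac{g(b)}{\psi'(b)}\psi(u)+c_0,\qquad c_0:=\varepsilon\psi(y)\frac{\varphi(x)}{\varphi(y)} .
\]
Doing nothing until $y$ is reached and then reflecting at $y$ earns $\alpha\psi(y)\varphi(u)/\varphi(y)\ge c_0$. The supremum over these controls gives $W(u)\ge\rho(u)\psi(u)+c_0$.
\end{proof}

\begin{theorem}\label{thm 1}
Let Assumption \ref{ass 1} hold and let $x\in\R_+$.
\begin{enumerate}[(A)]
\item If $x\le z^*$ or $x\in S$, then the connection holds at $x$.
\item If $x>z^*$ and $x\in C$, then $\partial W(x)<\V(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<u<x$, Lemma \ref{lem comp} applies to $f=\rho(u)\psi+c(u)$ and gives $W(x)-W(u)\le\rho(u)(\psi(x)-\psi(u))$. Hence
\begin{equation}\label{eq up}
\partial W(x)\le\rho(x)\psi'(x)\le\V(x).
\end{equation}

\noindent\textbf{(A)} The case $x\le z^*$ is Proposition 6.2 of \cite{Mat}, and we recall the argument. On $(0,z^*]$ we have $\rho=\rho(0)<\infty$. Lemma \ref{lem comp} with $u=0$ and Lemma \ref{lem surplus} give $W=\rho(0)\psi$ there, while \eqref{eq Vb} gives $\V=\rho(0)\psi'$.

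Let $x\in S$. Reflecting at $x$ until $u<x$ is reached and continuing almost optimally gives
\[
W(x)\ge\frac{g(x)}{\psi'(x)}\big(\psi(x)-\lambda\psi(u)\big)+\lambda W(u),\qquad\lambda=\frac{k_x(x)}{k_x(u)}=1-o(x-u).
\]
Thus $W(u)$ stays bounded as $u\uparrow x$, and $W(x)-W(u)\ge g(x)(x-u)+o(x-u)$. Since $g(x)=\V(x)$, the claim follows from \eqref{eq up}.

\noindent\textbf{(B)} By \eqref{eq up} we may assume that $\rho(x)\psi'(x)=\V(x)$. As $\V(x)>g^+(x)$, upper semicontinuity gives $b>x$ and $\delta\in(0,x)$ with
\[
\rho(x)\psi'\ge g^++\delta\quad\text{on }[x-\delta,b].
\]
Put $k(z)=k_b(z\wedge b)$. This function is positive and $C^1$, it satisfies $(\mathcal A-r)k\le0$ away from $b$, and $k'(x)<0$. By Lemma \ref{lem surplus} we can choose $\kappa>0$ such that $\kappa|k'|\le\delta$ on $[x-\delta,b]$ and $\kappa k(u)\le c(u)$ for all $u\in(x-\delta,x)$ close to $x$. For such $u$ let
\[
f=\rho(u)\psi+\kappa k+\big(c(u)-\kappa k(u)\big).
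\]
Then $f\ge0$, $f(u)=W(u)$ and $(\mathcal A-r)f\le0$ a.e. On $[u,b]$ we have $f'\ge\rho(x)\psi'-\delta\ge g^+$, and on $[b,\infty)$ we have $f'=\rho(u)\psi'\ge g^+$. Lemma \ref{lem comp} gives $W(x)-W(u)\le f(x)-f(u)$. Dividing by $x-u$ and letting $u\uparrow x$, we obtain
\[
\partial W(x)\le\V(x)+\kappa k'(x)<\V(x).\qedhere
\]
\end{proof}

\subsection{Minor results}
The theorem gives at once a criterion for the global connection.

\begin{corollary}\label{cor global}
Under Assumption \ref{ass 1}, the connection holds on all of $\R_+$ if and only if $(z^*,\infty)\subset S$.
\end{corollary}

In Example 11 of \cite{Mat}, $\V$ is pieced together from the marginal values of a downward and an upward control problem. We can now say when this is possible. Let $\widetilde W$ be the value of \eqref{eq W} with upward control, and let $y^*$ be the smallest maximum point of $-g/\varphi'$, defined symmetrically to $z^*$. Put $\tilde\partial\widetilde W(x)=\limsup_{h\downarrow0}(\widetilde W(x)-\widetilde W(x+h))/h$.

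\begin{corollary}\label{cor two}
Let Assumption \ref{ass 1} hold and let $\widetilde W$ be finite. Then $\max\{\partial W,\tilde\partial\widetilde W\}\le\V$, and the inequality is strict exactly on $C\cap(z^*,y^*)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm 1} to $X$ and to $-X$.
\end{proof}

\section{Factors and jumps}\label{sec factor}

\subsection{Definitions}
Let $B$ be a Brownian motion, let $L$ be an independent L\'evy process in $\R^m$, and let $(\mathcal F_t)$ be their augmented filtration. For bounded Lipschitz maps $a:\R^d\to\R^{d\times m}$ and $b:\R^d\to\R^m$, and a constant $\sigma>0$, put
\[
Y^y_t=y+\int_0^ta(Y^y_{s-})dL_s,\qquad\xi^y_t=\int_0^tb(Y^y_{s-})\cdot dL_s,\qquad N^y_t=\xi^y_t+\sigma B_t .
\]
The uncontrolled state started from $p=(x,y)\in\R\times\R^d$ is $P^p_t=(x+N^y_t,Y^y_t)$. We drop the superscripts when they are clear. Time may be a component of $L$, so drifts and time-dependent rewards are included. The lower boundary is now $x=-\infty$; a geometric Brownian motion is covered by taking logarithms.

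Fix $\gamma>0$, and let $\mathcal K$ be the set of continuous functions $f$ on $\R\times\R^d$ for which $e^{-\gamma x}f(x,y)$ is bounded. The following is assumed throughout this section.

\begin{assumption}\label{ass 2}
The reward $g$ belongs to $\mathcal K$. For some $r'<r$ and $q>1$, the variables $H^y=\sup_{t\ge0}e^{-r't+\gamma N^y_t}$, $y\in\R^d$, are bounded in $L^q$.
\end{assumption}

If $N$ is a L\'evy process, the maximal inequality for supermartingales shows that the second condition holds when $\E e^{\gamma N_1}<e^r$ and $\E e^{\gamma'N_1}<\infty$ for some $\gamma'>\gamma$.

A control is a non-decreasing, right-continuous, $(\mathcal F_t)$-adapted process $Z$ with $Z_{0-}=0$, and $X^Z=x+N-Z$. Put $\zeta(u)=\inf\{t\mid Z_t\ge u\}$. For $f\in\mathcal K$ we write, by a change of variables,
\[
J_f(p,Z)=\E\int_0^\infty e^{-rt}f(X^Z_t,Y_t)\circ dZ_t=\E\int_0^\infty e^{-r\zeta(u)}f\big(P^{x-u,y}_{\zeta(u)}\big)du .
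\]
At a common jump time $L$ moves first, and all discounted payoffs are zero at time $\infty$. Thus the unit of stock at depth $u$ follows $P^{x-u,y}$ and is removed at time $\zeta(u)$, and higher units must be removed first. Define
\begin{gather*}
W(p)=\sup_ZJ_g(p,Z),\qquad\V(p)=\sup_\tau\E\{e^{-r\tau}g(P^p_\tau)\},\\
I(x,y)=\int_{-\infty}^x\V(z,y)dz,\qquad\Delta=I-W .
\end{gather*}
The function $\Delta$ is the cost of having to remove the units in order. The sets $C$ and $S$, the derivative $\partial W$ and the connection are defined as before, with derivatives taken in $x$. We put $\tau_p=\inf\{t\ge0\mid P^p_t\in S\}$ and $Q_tf(p)=e^{-rt}\E f(P^p_t)$.

The next lemma collects standard properties.

\begin{lemma}\label{lem basic}
\begin{enumerate}[(A)]
\item For $f\in\mathcal K$, the map $p\mapsto(e^{-rt}f(P^p_t))_{t\ge0}$ is continuous in the norm $\E\sup_t|\cdot|$. The functions $\V$, $W$ and $I$ are non-negative and belong to $\mathcal K$.
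\item For $x'<x$,
\begin{equation}\label{eq sand}
\int_{x'}^xg(z,y)dz\le W(x,y)-W(x',y)\le\int_{x'}^x\V(z,y)dz .
\end{equation}
Hence $\Delta$ is non-negative and non-decreasing in $x$.
\item We have $Q_t\V\le\V$ and $Q_tW\le W$. Moreover, for $x'\le x$ and every control $Z$,
\begin{gather}
Q_tI(x,y)-Q_tI(x',y)\le I(x,y)-I(x',y),\label{eq QI}\\
I(p)-J_g(p,Z)\ge J_{\V-g}(p,Z).\label{eq regret}
\end{gather}
\item Let $T$ be a bounded stopping time and let $U$ be $\mathcal F_T$-measurable with $Z_{T-}\le U\le Z_T$. Then $Z\wedge U$ is a control and
\[
J_g(p,Z)\le J_g(p,Z\wedge U)+\E\{e^{-rT}W(x+N_T-U,Y_T)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(A)} For a constant $K$ depending on $f$,
\begin{equation}\label{eq dom}
e^{-rt}|f(P^p_t)|\le Ke^{\gamma x}e^{-(r-r')t}H^y .
\end{equation}
If $p_n\to p$, then $P^{p_n}\to P^p$ in probability, uniformly on bounded time intervals \cite[Section V.4]{Pro}. The $H^y$ are uniformly integrable, so the first claim follows. It gives $\V\in\mathcal K$, and hence $I\in\mathcal K$. Integrating over $u$, we see that the functions $J_g(\cdot,Z)$ are equicontinuous and that $W\in\mathcal K$. Non-negativity follows by taking $\tau=\infty$ and $Z=0$.

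\noindent\textbf{(B)} For the lower bound, add an initial jump of size $x-x'$ to a control for $(x',y)$. For the upper bound, note that the units of depth greater than $x-x'$ earn $J_g((x',y),(Z-x+x')^+)$, while each other unit earns at most its stopping value. Finally, $\Delta\to0$ as $x\to-\infty$.

\noindent\textbf{(C)} By equicontinuity, for each $\varepsilon>0$ there is a countable Borel partition of the state space such that one control is $\varepsilon$-optimal on each cell. Wait until time $t$ and then use the control of the cell containing $P_t$. This gives $Q_tW\le W$, and the same argument applies to $\V$. Hence $e^{-rt}W(P_t)$ and $e^{-rt}\V(P_t)$ are right-continuous supermartingales. Now \eqref{eq QI} follows from $Q_tI(x,y)=\int_{-\infty}^xQ_t\V(z,y)dz$. Optional sampling for each unit gives $J_{\V}\le I$, which is \eqref{eq regret}.

\noindent\textbf{(D)} The process $Z\wedge U$ equals $Z$ before $T$ and $U$ from $T$ on, so it is adapted. It accounts for the units of depth at most $U$. Given $\mathcal F_T$, the increments of $(B,L)$ after $T$ form a new copy of $(B,L)$, and $Z_{T+\cdot}-U$ is a control for the initial state $(x+N_T-U,Y_T)$.
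\end{proof}

\subsection{Main results}
A set is \emph{downward closed} if it contains $(z,y)$ for all $z\le x$ whenever it contains $(x,y)$. The following notion replaces the interval $(0,z^*]$. It refers to the stopping problem only.

\begin{definition}
A closed and downward closed set $F$ is a \emph{floor} if for every $p=(x,y)\in F$:
\begin{enumerate}[(F1)]
\item almost surely, $P^p_t\in F$ for all finite $t\le\tau_p$;
\item $\V(z,y)=\E\{e^{-r\tau_p}\V(P^{z,y}_{\tau_p})\}$ for all $z\le x$.
\end{enumerate}
\end{definition}

Condition (F2) says that the lower units lose nothing by waiting until the top unit is ready to stop. Both conditions are void for $p\in S$.

\begin{lemma}\label{lem floor}
There is a largest floor $\Gamma$, possibly empty, and $\Gamma=\{\Delta=0\}$.
\end{lemma}

\begin{proof}
\emph{Every floor is contained in $\{\Delta=0\}$.} Let $F$ be a floor, $p=(x,y)\in F$ and $\varepsilon>0$. Put $z_k=x-k\varepsilon$, $T_{-1}=0$ and
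\[
T_k=\inf\{t\ge T_{k-1}\mid P^{z_k,y}_t\in S\},\qquad k\ge0 .
\]
Since $F$ is downward closed, induction with (F1) and the strong Markov property shows that $P^{z_k,y}$ lies in $F$ at the times $T_{k-1}$ and $T_k$, when these are finite. Applying (F2) at each step, we get
\[
\V(z,y)=\E\{e^{-rT_k}\V(P^{z,y}_{T_k})\}\quad\text{for }z\le z_k .
\]
The control $Z_t=\varepsilon\sum_{k=0}^{n-1}1_{\{T_k\le t\}}$ therefore gives
\[
\Delta(p)\le I(x-n\varepsilon,y)+\sum_{k=0}^{n-1}\int_{z_{k+1}}^{z_k}\E\{e^{-rT_k}(\V-g)(P^{z,y}_{T_k})\}dz .
\]
The $k$th integrand vanishes at $z=z_k$. By Lemma \ref{lem basic}(A) and uniform continuity on compact sets, the sum tends to zero as $\varepsilon\to0$ with $n\varepsilon$ fixed. Letting then $n\varepsilon\to\infty$ gives $\Delta(p)=0$.

\emph{The set $\{\Delta=0\}$ is a floor.} It is closed and downward closed by Lemma \ref{lem basic}. Let $p\in C$ with $\Delta(p)=0$, and put
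\[
\theta_k=k\wedge\inf\{t\mid(\V-g)(P_t)\le1/k\text{ or }|P_t|\ge k\}.
\]
The process $P$ jumps only when $L$ does, so it is quasi-left-continuous. Hence $\theta_k\uparrow\tau_p$, and $P_{\theta_k}\to P_{\tau_p}$ on $\{\tau_p<\infty\}$.

Fix $k$ and $s\in(0,\infty]$, and let $T=\theta_k\wedge s$. Before $T$ the process stays in a compact set on which $\V-g\ge1/k$. For some $\eta>0$ we have $\V-g\ge1/(2k)$ within distance $\eta$ of that set. Choose controls $Z^n$ with $J_g(p,Z^n)\to W(p)=I(p)$. By \eqref{eq regret},
\[
\frac{e^{-rk}}{2k}\E\{Z^n_{T-}\wedge\eta\}\le J_{\V-g}(p,Z^n)\to0 .
\]
So $Z^n_{T-}\to0$ in probability. Lemma \ref{lem basic}(D) with $U=Z^n_{T-}$ and dominated convergence give $I(p)\le\E\{e^{-rT}W(P_T)\}$. Let $k\to\infty$, using \eqref{eq dom}. With $\tau=\tau_p\wedge s$ we obtain
\[
I(p)\le\E\{e^{-r\tau}W(P_\tau)\}\le\E\{e^{-r\tau}I(P_\tau)\}=\int_{-\infty}^x\E\{e^{-r\tau}\V(P^{z,y}_\tau)\}dz\le I(p).
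\]
Equality therefore holds throughout. The second inequality then gives $\Delta(P_{\tau_p\wedge s})=0$ a.s.\ for every finite $s$, and (F1) follows by right-continuity. The last one, with $s=\infty$, gives (F2) for almost every $z$, and so for every $z\le x$ by Lemma \ref{lem basic}(A).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm 2}
Let $\sigma>0$, let Assumption \ref{ass 2} hold, and let $\Gamma$ be the largest floor.
\begin{enumerate}[(A)]
\item If $p\in\Gamma\cup S$, then the connection holds at $p$.
\item If $p\in C\setminus\Gamma$, then $\partial W(p)<\V(p)$.
\end{enumerate}
In particular, \eqref{eq rigid} holds at every point of $C$.
\end{theorem}

\begin{proof}
\textbf{(A)} For $p\in S$ use \eqref{eq sand}. For $p\in\Gamma$ we have $W=I$ on the half-line below $p$.

\noindent\textbf{(B)} Let $p=(x,y)\in C$ with $\Delta(p)>0$. We must show that
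\begin{equation}\label{eq goal}
\liminf_{h\downarrow0}\frac{\Delta(x,y)-\Delta(x-h,y)}h>0 .
\end{equation}
We let a second process start from $x-h$ and give it its own Brownian motion. With probability of order $h$ it escapes to a level where $\Delta$ is small, while the first process stays near $p$. The controller can prevent this only by acting near $p$, where acting is costly.

Choose $\eta\in(0,1)$ and $\delta>0$ such that $\V-g\ge\delta$ and $\Delta\ge2\delta$ on
\[
O=\{(x',y')\mid|x'-x|\le3\eta,\ |y'-y|\le\eta\}.
\]
As $\Delta\in\mathcal K$, there is $\ell\ge1$ such that $\Delta(x',y')\le\delta$ whenever $x'\le x+2\eta-\ell$. By right-continuity there is $t_0>0$ for which the event
\[
A=\Big\{\sup_{t\le t_0}\big(|\xi_t|\vee|Y_t-y|\big)<\eta\Big\}
\]
has positive probability. Put $\theta=t_0\wedge\inf\{t\mid|\xi_t|\vee|Y_t-y|\vee|\sigma B_t|\ge\eta\}$.

\emph{Step 1: the coupling.} Let $Z$ be a control which moves only at the points of a deterministic grid $\{j/n\mid j\ge0\}$. Such controls suffice to compute $W$. Indeed, replacing any $Z_t$ by $Z_{\lfloor nt\rfloor/n}$ replaces $\zeta(u)$ by $\lceil n\zeta(u)\rceil/n$, and the rewards converge by right-continuity and \eqref{eq dom}.

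Let $B'$ be a Brownian motion independent of $(B,L)$, and let $(\mathcal G_t)$ be the joint filtration. For $h>0$ define
\begin{gather*}
R_t=h+\sigma(B_t-B'_t),\qquad T=\theta\wedge\inf\{t\mid Z_t\ge R_t\wedge\eta\},\qquad U=Z_T\wedge R_T\wedge\eta,\\
\bar Z=Z\wedge U,\qquad\bar X_t=x+N_t-\bar Z_t,\qquad X'_t=x-h+\xi_t+\sigma B'_t .
\end{gather*}
Since $R$ is continuous, $Z_{T-}\le U\le Z_T$. The process $\bar Z$ moves only at grid points and is constant after $T$. The difference $\bar X-X'=R-\bar Z$ is positive before $T$ and non-negative at $T$. We claim that
\begin{align}
J_g(p,Z)&\le J_g(p,\bar Z)+\E\{e^{-rT}W(\bar X_T,Y_T)\},\label{eq a}\\
W(x-h,y)&\ge\E\{e^{-rT}W(X'_T,Y_T)\},\label{eq b}\\
I(p)-I(x-h,y)&\ge J_{\V}(p,\bar Z)+\E\big\{e^{-rT}\big(I(\bar X_T,Y_T)-I(X'_T,Y_T)\big)\big\}.\label{eq c}
\end{align}
For a fixed path of $B'$, the pair $(T,U)$ satisfies the hypotheses of Lemma \ref{lem basic}(D), and averaging gives \eqref{eq a}. The process $(X',Y)$ is $(\mathcal G_t)$-Markov with the transition function of $P$, so Lemma \ref{lem basic}(C) gives \eqref{eq b}.

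To prove \eqref{eq c}, let $X''$ follow $X'$ until it first meets $\bar X$, and let it use the increments of $B$ instead of those of $B'$ afterwards. The meeting does not occur before $T$. Hence $X''=X'$ on $[0,T]$ and $X''\le\bar X$ at all times. The process $(X'',Y)$ is again $(\mathcal G_t)$-Markov with the transition function of $P$, and so is $(\bar X,Y)$ between grid points. The two have the same second coordinate. By \eqref{eq QI}, the non-negative right-continuous process
\[
M_t=e^{-rt}\big(I(\bar X_t,Y_t)-I(X''_t,Y_t)\big)+\int_{[0,t]}e^{-rs}\V(\bar X_s,Y_s)\circ d\bar Z_s
\]
is therefore a supermartingale between grid points. A jump of $\bar Z$ leaves $M$ unchanged, because $I_x=\V$. Thus $M$ is a supermartingale with $M_0=I(p)-I(x-h,y)$, and optional sampling at $T$ gives \eqref{eq c}.

Combining \eqref{eq a}--\eqref{eq c}, we get
\begin{multline}\label{eq key}
\Delta(p)-\Delta(x-h,y)+W(p)-J_g(p,Z)\\
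\ge J_{\V-g}(p,\bar Z)+\E\big\{e^{-rT}\big(\Delta(\bar X_T,Y_T)-\Delta(X'_T,Y_T)\big)\big\}.
\end{multline}

\emph{Step 2: a bound that does not depend on $Z$.} Almost surely $L$ has no jump at a grid point. So at each grid point $t\le\theta$ we have $|N_t|\le2\eta$ and $|Y_t-y|\le\eta$. As $U\le\eta$, the control $\bar Z$ acts only in $O$, and
\[
J_{\V-g}(p,\bar Z)\ge\delta e^{-rt_0}\E U .
\]
Consider the event
\[
G=A\cap\Big\{\sup_{t\le t_0}|\sigma B_t|<\eta,\ \inf_{t\le t_0}R_t>0,\ R_{t_0}>\ell\Big\},
\]
on which $\theta=t_0$. On $G\cap\{T=\theta\}$ we have $(\bar X_T,Y_T)\in O$ and $X'_T=x+N_T-R_T\le x+2\eta-\ell$. The difference of the values of $\Delta$ on the right of \eqref{eq key} is thus at least $\delta$ on this event. It is non-negative elsewhere, since $\Delta$ is non-decreasing in $x$.

On $\{T<\theta\}$ we have $U=R_T\wedge\eta$. There, $G$ requires the martingale $R$ to reach $[\ell,\infty)$ from $R_T$ before it hits zero. Given $\mathcal G_T$, this has probability at most $(R_T/\ell)\wedge1\le U/\eta$. Hence $\Prob(G,T<\theta)\le\E U/\eta$, and the right side of \eqref{eq key} is at least
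\[
\delta e^{-rt_0}\big(\E U+\Prob(G,T=\theta)\big)\ge\delta\eta e^{-rt_0}\Prob(G).
\]
The event $G$ does not depend on $Z$. Letting $J_g(p,Z)\to W(p)$ gives
\begin{equation}\label{eq G}
\Delta(p)-\Delta(x-h,y)\ge\delta\eta e^{-rt_0}\Prob(G).
\end{equation}

\emph{Step 3: the probability of $G$.} The processes $R$, $\Xi=\sigma(B+B')$ and $L$ are independent, and $2\sigma B=R-h+\Xi$. For a continuous path $w$ on $[0,t_0]$ put
\[
\pi(w)=\Prob\Big\{\sup_{t\le t_0}|w_t-w_0+\Xi_t|<2\eta\Big\}.
\]
This function is lower semicontinuous, and it is positive since Wiener measure has full support. Let $R^h_t=|(h,0,0)+\sqrt2\sigma\mathbf B_t|$, where $\mathbf B$ is a three-dimensional Brownian motion. The three-dimensional Bessel process is the Doob transform of Brownian motion killed at zero by the identity function \cite{RY}. Hence
\[
\Prob(G)=h\,\Prob(A)\,\E\left\{\frac{\pi(R^h)}{R^h_{t_0}};R^h_{t_0}>\ell\right\}.
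\]
As $h\downarrow0$, $R^h\to R^0$ uniformly. By Fatou's lemma the lower limit of the expectation is at least its value for $h=0$, which is positive. Together with \eqref{eq G} this proves \eqref{eq goal}.
\end{proof}

\subsection{Minor results}
Condition (F1) carries the connection to every state that the process can reach by time $\tau_p$. With large jumps this leaves no room for a local connection.

\begin{corollary}\label{cor levy}
In the setting of Theorem \ref{thm 2}, suppose that there is no factor and that $N$ is a L\'evy process whose L\'evy measure charges $(u,\infty)$ for every $u>0$. Then either the connection holds on all of $\R$, or $\partial W<\V$ at every point of $C$.
\end{corollary}

\begin{proof}
If the second alternative fails, there is $x\in C\cap\Gamma$. Choose $\eta>0$ with $[x-\eta,x+\eta]\subset C$, and let $u>0$. The jumps of $N$ larger than $u$ form a compound Poisson process independent of the rest of $N$. With positive probability the first of them occurs before the rest leaves $[-\eta,\eta]$. By (F1), $\Gamma$ contains a point above $x+u-\eta$. As $u$ is arbitrary and $\Gamma$ is downward closed, $\Gamma=\R$.
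\end{proof}

The criterion becomes geometric when waiting is strictly suboptimal in $S$. We say that there are \emph{no ties} if $\E\{e^{-r\tau}\V(P^p_\tau)\}<\V(p)$ for all $p\in S$ and all a.s.\ positive stopping times $\tau$.

\begin{corollary}\label{cor geom}
In the setting of Theorem \ref{thm 2}, the following hold.
\begin{enumerate}[(A)]
\item If $C$ is downward closed, the connection holds everywhere. If there are no ties, the converse is true.
\item Let $P$ have continuous paths, and let $D$ be a connected component of $C$. If $D$ is downward closed, the connection holds on $D$.
\item Let $P$ and $D$ be as in (B), but with $D$ not downward closed. Suppose that there are no ties, and that from each point of $D$ the process reaches each non-empty open subset of $D$ before leaving $D$ with positive probability. Then $\partial W<\V$ at every point of $D$.
\end{enumerate}
\end{corollary}

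\begin{proof}
The discounted reward is right-continuous, quasi-left-continuous and dominated, and it tends to zero at infinity. Hence $e^{-rt}\V(P^p_t)$ stopped at $\tau_p$ is a uniformly integrable martingale (Theorem 2.2 in \cite{PS}, on the time interval $[0,\infty]$). So (F2) holds at $p=(x,y)$ if $\tau_p\le\tau_{(z,y)}$ for all $z\le x$. This shows that the whole space is a floor when $C$ is downward closed, and that the closure of $D$ is a floor in (B).

If there are no ties and $p\in C\cap\Gamma$, then $\tau_p>0$, and (F2) forces the half-line below $p$ to lie in $C$. By Theorem \ref{thm 2} this gives the converse in (A). In (C), suppose that $D$ meets $\Gamma$. By (F1) the open set $D\setminus\Gamma$ is empty. The half-line below each point of $D$ then lies in $C$, and by connectedness in $D$. This contradicts the assumption on $D$.
\end{proof}

\section{Examples}\label{sec ex}

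\begin{example}
The gap in Corollary \ref{cor two} can be the whole of $\V$. Let $X$ be a Brownian motion on $\R$ and $r=\frac12$, so that $\psi(x)=e^x$ and $\varphi(x)=e^{-x}$. Let $g$ be the indicator of $\{-1,1\}$. Then $z^*=-1$, $y^*=1$ and $\V(x)=\cosh x/\cosh1$ on $[-1,1]$. With $x_0=1-\operatorname{arsinh}1\approx0.12$,
\[
W(x)=\begin{cases}e^{x+1},&x\le-1,\\1,&-1<x\le x_0,\\\cosh(x-x_0),&x_0<x\le1,\\\sqrt2,&x>1.\end{cases}
\]
Indeed, the function $f$ on the right is positive, $f''\le f$ in the sense of measures, and its left derivative is at least $g$. So $W\le f$ by the It\^o--Meyer formula. The bound is attained by reflecting at $1$ until the state is at most $x_0$, and at $-1$ from then on, each time after a jump to the barrier if the state is above it. By symmetry $\widetilde W(x)=W(-x)$. On $(-x_0,x_0)$ both marginal values vanish, although $\V\ge1/\cosh1$ there.
\end{example}

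\begin{example}
Corollary 6.3 of \cite{Mat} states that the connection can be global only if $y^*=\infty$. This needs an exception for the case where $g$ is a multiple of $\varphi'$ above $y^*$. Take the geometric Brownian motion of \cite{Mat}, with $\psi(x)=x^2$ and $\varphi(x)=x^{-6}$, and let $g(x)=\min\{x,x^{-7}\}$. By \eqref{eq Vb} and its mirror image, $\V=g$. The connection is global by Corollary \ref{cor global}, but $y^*=1$.
\end{example}

\begin{example}
Arbitrarily rare jumps can destroy the connection near the boundary. Let $g$ be continuous on $\R$, compactly supported and positive somewhere. If $N=\sigma B$, the connection holds on $(-\infty,z^*]$, which contains a half-line of continuation points.

Now add exponentially distributed upward jumps, at any positive rate. Assumption \ref{ass 2} holds for small $\gamma$. A point $x$ to the right of the support of $g$ lies in $C$, so $\tau_x>0$. If $z$ maximises $g$, then $\V\le g(z)=\V(z)$, and so (F2) fails for this $z$. Hence $x\notin\Gamma$, and Corollary \ref{cor levy} gives $\partial W<\V$ at every continuation point.
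\end{example}

\begin{example}\label{ex noise}
The assumption $\sigma>0$ cannot be dropped from Theorem \ref{thm 2}. Let $N=0$ and $Y_t=y+t$. Let $w$ be continuous, positive on $(0,1)$ and zero elsewhere, with integral one, and put
\[
g(x,y)=e^{ry}\sum_{i=0}^2w(x-i)\big(1-|y-s_i|\big)^+,\qquad(s_0,s_1,s_2)=(3,5,1).
\]
Then $g(x,0)=0$ and $\V(x,0)=\sum_iw(x-i)$. Start from $(x,0)$ with $x\in(2,3)$. The units above $2$ are best removed at time $1$, which does not obstruct the others. The units in $(1,2)$ pay only after time $4$, and those in $(0,1)$ only before time $4$. As the former must be removed first, only one of these two groups can be paid. Hence
\[
W(x,0)=1+\int_2^x\V(z,0)dz=I(x,0)-1 .
\]
The connection holds at the continuation point $(x,0)$, but $W\ne I$ there, so \eqref{eq rigid} fails.
\end{example}

\end{document}
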